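# Integrative Quantile Regression under Differential Privacy: The Exact Cost of Not Knowing Which Effects Are Homogeneous

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Chen, Wu and Sun combine quantile regressions from $K$ data sources, each with about $n$ records and $p$ covariates, through summary statistics. Their normal limit for the homogeneous effects requires $K=O(n^{1/3})$ and $p^3(\log p)^2=o(n)$, and their summaries have no formal privacy guarantee. We prove selection consistency and asymptotic normality when the messages satisfy $\mu^2/2$-concentrated differential privacy. We assume a correctly specified model, bounded covariates with a fourth-moment condition, and separated signals. With $\kappa=p/(n\mu^2)$, the growth conditions are $p\to\infty$, $Kp^2(1+\kappa)^2=o(n)$ and $p^2(1+\kappa)^3\log^{20}n=o(n)$. For equal sample sizes and balanced leverage, one round of communication multiplies the pooled-data covariance by $1+c_\tau p/(n\mu^2)$, and two rounds multiply it by $1+c_\tau d/(n\mu^2)$. Here $d$ is the number of homogeneous effects, $\tau$ is the quantile level, and $c_\tau=4\max(\tau,1-\tau)/\min(\tau,1-\tau)$. Both factors are minimax: no one-round protocol improves the first, and no number of rounds improves the second. Under sparsity and a stronger signal condition, the procedures extend to $p\gg n$.

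**Keywords and phrases:** Differential privacy; Quantile regression; Heterogeneous data; Integrative analysis; Interaction; Minimax lower bound.

## 1. Introduction

Hospitals, cities and firms often collect the same variables but cannot pool their records. Some covariates have the same effect in every source, some have source-specific effects, and some have none. Integrative analysis tries to tell these groups apart and to estimate the common effects with the precision of the combined sample. Cheng, Lu and Liu (2015) and Cai, Liu and Xia (2022) developed this approach for smooth losses.

Yuan, Chen, Wu and Sun (YCWS hereafter) extended it to quantile regression (QR). Their main result, Theorem 3, is a normal limit for the homogeneous effects, from which they conclude that summary statistics are as efficient as individual-level data. Three difficulties remain. Unperturbed summaries can disclose individual records. The theory needs $K=O(n^{1/3})$ and $p^3(\log p)^2=o(n)$. Finally, $p$ cannot exceed $n$. YCWS pose the first and third as open problems.

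In the literature on distributed QR, Volgushev, Chao and Cheng (2019) showed that averaging in fixed dimension is efficient when $K=o(n/\log^2n)$, and that $K=o(n)$ is necessary for averaging. The closest private method is that of Shen et al. (2025), who give estimation and inference for one sparse coefficient vector with a trusted central machine. Liu and Hu (2026) study locally private online QR. These papers do not treat an unknown mixture of common and source-specific effects.

A neighbouring literature measures the cost of privacy. Smith (2011) and Avella-Medina, Bradshaw and Loh (2023) obtain normal limits when the added noise is asymptotically negligible. Minimax rates appear in Cai, Wang and Zhang (2021) and, for federated problems, in Cai, Chakraborty and Vuursteen (2024), Li et al. (2024) and Auddy, Peng and Paul (2026). Dong, Su and Zhang (2021) find a sharp constant within a class of additive mechanisms, and Nikolov and Tang (2023) prove near-optimality of Gaussian noise among unbiased mechanisms.

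Integrative analysis raises a further question. A source cannot learn from its own data which of its coefficients are shared, however strong the signals are. It therefore does not know where to spend its privacy budget. We determine what this costs.

Under the conditions of Section 3, our contributions are as follows. First, we obtain the oracle normal limit under differential privacy with an untrusted server. When $p=o(n\mu^2)$, one round attains the pooled-data covariance for $Kp^2=o(n)$ and $p^2\log^{20}n=o(n)$, a range that strictly contains that of YCWS. Second, when the noise matters, we find the exact minimax variance inflation for one-round and for arbitrary protocols. For balanced designs, the former depends on $p$ and the latter only on $d$. Two rounds attain the latter, and the gap can be a power of $n$. Third, a private screening step handles sparse models with $p\gg n$. To our knowledge, the exact gap between one and two rounds is new.

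Section 2 describes the estimators and Section 3 states their properties. Section 4 gives the pilot algorithm and the extension to $p\gg n$. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Private integrative QR analysis

There are $K\ge2$ independent sources. Source $k$ holds $n_k$ i.i.d. records $(X,Y)$, where $X\in[-C_X,C_X]^p$, $X_1=1$ and $C_X$ is a known constant. For a fixed $\tau\in(0,1)$,
$$Y=X^T\beta^{(k)}+\epsilon,\qquad \Pr(\epsilon<0\mid X)=\tau .$$
Let $f_k(\cdot\mid X)$ be the conditional density of $\epsilon$, and put $U_k=E_kXX^T$ and $V_k=E_k\{f_k(0\mid X)XX^T\}$. Write
$$n=\min_kn_k,\quad N=\sum_kn_k,\quad \pi_k=n_k/N,\quad \bar\tau=\max(\tau,1-\tau),\quad \psi(b)=I(Y<X^Tb)-\tau .$$
The norm $\|\cdot\|$ is the Euclidean or operator norm.

As in YCWS, let $\alpha_j=K^{-1}\sum_k\beta_j^{(k)}$ and $\gamma_j=(\beta^{(k)}_j-\alpha_j)_{k\le K}$. The source-specific coordinates and the nonzero homogeneous effects are
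$$G=\{1\}\cup\{j:\gamma_j\ne0\},\qquad A^*=\{j\notin G:\alpha_j\neq0\},\qquad d=|A^*|\ge1 .$$
Both sets are unknown. Define the $d\times p$ matrix $P_k$ by
$$P_kx=x_{A^*}-(V_k)_{A^*G}\{(V_k)_{GG}\}^{-1}x_G. \tag{2.1}$$

A *protocol* produces a finite public transcript, which may start with a public random seed. Each message of a source is drawn from a kernel depending on its own data and the earlier transcript. Messages of the server depend on the transcript only. In a *one-round* protocol, each source sends one message, drawn given its data and the seed.

Let $\mathbb P_D$ be the law of the transcript given the data $D$. The protocol is *$\mu$-private* if, whenever $D'$ is obtained by replacing one record of $D$, the Rényi divergence of order $q$ between $\mathbb P_{D'}$ and $\mathbb P_D$ is at most $q\mu^2/2$ for all $q>1$. This is $\mu^2/2$-zero-concentrated differential privacy (Bun and Steinke, 2016). We allow $\mu$ to depend on $n$, and $\mu=\infty$ means that no noise is added.

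Our estimators have four steps.

**Pilot.** Source $k$ uses $4m$ records to compute private estimates $b_k,\hat U_k,H_k$ of $\beta^{(k)},U_k,V_k$, as described in Section 4.

**Selection.** The server forms $\tilde\alpha_j=K^{-1}\sum_kb_{kj}$ and $\tilde\gamma_j=(b_{kj}-\tilde\alpha_j)_{k\le K}$, and sets
$$\hat G=\{1\}\cup\{j:\|\tilde\gamma_j\|>\lambda_2\},\qquad \hat A^*=\{j\notin\hat G:|\tilde\alpha_j|>\lambda_1\}.$$
Let $\hat P_k$ be (2.1) computed from $H_k,\hat A^*,\hat G$.

**Score.** Given a matrix $Q$ of full row rank and a number $L$, put
$$w(X)=\min\big[1,\ L^{1/2}/\|(Q\hat U_kQ^T)^{-1/2}QX\|\big].$$
From its $n_k'$ unused records, source $k$ releases
$$g_k=\frac1{n_k'}\sum_iw(X_i)QX_i\psi_i(b_k)+N\Big(0,\ \frac{4\bar\tau^2L}{n_k'^2\mu^2}Q\hat U_kQ^T\Big). \tag{2.2}$$
The *one-round estimator* uses $(Q,L)=(I_p,L_1)$, so $g_k$ is sent together with the pilot. The server sets $\tilde g_k=\hat P_kg_k$. For the *two-round estimator*, the server first announces $\hat A^*$ and $\hat G$. The sources then use $(Q,L)=(\hat P_k,L_2)$, and $\tilde g_k=g_k$.

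**Aggregation.** With $\hat B=\sum_k\pi_k\hat P_kH_k\hat P_k^T$,
$$\hat\alpha=\hat B^{-1}\sum_k\pi_k(\hat P_kH_kb_k-\tilde g_k). \tag{2.3}$$

**Remark 1.** The one-round estimator minimizes the quadratic part of the YCWS criterion over the selected structure, with $b_k-H_k^{-1}g_k$ as the local estimator. The two-round estimator privatizes only the classical profile score, which has dimension $d$.

## 3. Asymptotic properties

Put $v=1/m+p/(m\mu)^2$. Limits are taken as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ or $k$.

**(C1)** The densities $f_k(\cdot\mid X)$ are bounded by $C$ and are $C$-Lipschitz. Also $n_k\le Cn$ and $\|\beta^{(k)}\|\le n$.

**(C2)** For all unit vectors $e$, $e^TV_ke\ge c$ and $E_k(e^TX)^4\le C$.

**(C3)** $L_1\ge p$ and $L_2\ge d$, and in each source
$$\Pr(X^TU_k^{-1}X>L_1)\le1/n,\qquad \Pr\{X^TP_k^T(P_kU_kP_k^T)^{-1}P_kX>L_2\}\le1/n .$$

**(C4)** $p\to\infty$, $m/n\to0$, $Np^2v^2\to0$ and $p^2n^2v^3\log^{20}n\to0$.

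**(C5)** $v\log p/K=o(\lambda_1^2)$ and $v(K+\log p)=o(\lambda_2^2)$. Moreover $|\alpha_j|\ge2\lambda_1$ for $j\in A^*$, and $\|\gamma_j\|\ge2\lambda_2$ for $j\in G\setminus\{1\}$.

Condition (C3) specifies the clipping levels, and it always holds with $L_1=L_2=Cp$. The level $L_2$ may be a prespecified function of the selected sets, in which case (C3) concerns its value at the true sets. One can take $L_2=Cd$ if the rows of $P_k$ have bounded $\ell_1$ norm. The two leverages in (C3) have means $p$ and $d$, and we call the design *balanced* if (C3) holds with $L_1\sim p$ and $L_2\sim d$.

Let $\kappa=p/(n\mu^2)$. Since $v\le(n/m)^2(1+\kappa)/n$, Condition (C4) holds with $m/n\to0$ slowly enough whenever $p\to\infty$ and
$$Kp^2(1+\kappa)^2=o(n),\qquad p^2(1+\kappa)^3\log^{20}n=o(n). \tag{3.1}$$

**Theorem 1 (Privacy and Selection Consistency).** *Both protocols are $\mu$-private. Under (C1), (C2), (C4) and (C5), $\Pr(\hat A^*=A^*,\ \hat G=G)\to1$.*

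To state the limit law, let $c_\tau=4\bar\tau/(1-\bar\tau)$, $B=\sum_k\pi_kP_kV_kP_k^T$ and
$$\Omega(L)=\tau(1-\tau)\,B^{-1}\Big\{\sum_k\pi_k\Big(1+\frac{c_\tau L}{n_k\mu^2}\Big)P_kU_kP_k^T\Big\}B^{-1}. \tag{3.2}$$

**Theorem 2 (Asymptotic Normality).** *Assume (C1)–(C5). Let $L=L_1$ for the one-round estimator and $L=L_2$ for the two-round estimator. For every sequence of unit vectors $e\in\mathbb R^d$,*
$$\frac{\sqrt N\,e^T(\hat\alpha-\alpha_{A^*})}{\{e^T\Omega(L)e\}^{1/2}}\ \xrightarrow{D}\ N(0,1).$$

**Remark 2.** The matrix $\Omega(0)$ is the benchmark. It is the $A^*$ block of the sandwich covariance of pooled QR with known structure, as one sees by eliminating the $\beta_G^{(k)}$ from the linearized estimating equations. For equal sample sizes, $\Omega(L)=\{1+c_\tau L/(n\mu^2)\}\Omega(0)$.

When its penalty terms vanish, Theorem 3 of YCWS displays $\Omega(0)$ with $x_{A^*}$ in place of $P_kx$. The two formulas agree if $(V_k)_{A^*G}=0$ for all $k$. In general $P_k$ is needed, because the heterogeneous effects are estimated.

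We next show that the factors in Theorem 2 cannot be reduced. For a family $\mathcal P_n$ of models and an estimator $\check\alpha$ based on the transcript, define
$$\mathcal R_n(t,L)=\sup_{\mathcal P_n}\frac1d\sum_{j\in A^*}E\min\Big\{\frac{N(\check\alpha_j-\alpha_j)^2}{\Omega_{jj}(L)},\ t\Big\}.$$

**Theorem 3 (Optimality).** *Fix $\ell\ge1$. Let $n_k=n$, $1\le d<p$, $p\to\infty$ and $p^2(1+\kappa)^2=o(n)$. There are families $\mathcal P_n$, with $|A^*|=d$ and $C_X=\sqrt\ell$, that satisfy (C1)–(C3) uniformly with $L_1\sim\ell p$ and $L_2\sim\ell d$, and for which the following hold.*

*(a) For every sequence of $\mu$-private protocols and estimators, $\lim_{t\to\infty}\liminf_n\mathcal R_n(t,L_2)\ge1$.*

*(b) For every sequence of one-round $\mu$-private protocols and estimators, $\lim_{t\to\infty}\liminf_n\mathcal R_n(t,L_1)\ge1$. This remains true if the server is told $A^*$ after the messages are sent.*

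*(c) Under (C4), with $\lambda_1=1/5$ and $\lambda_2=\sqrt K/5$, the two-round estimator attains equality in (a) and the one-round estimator attains equality in (b).*

**Remark 3.** On these families and under (3.1), benchmark efficiency is attainable in one round if and only if $p=o(n\mu^2)$. With interaction, it is attainable if and only if $d=o(n\mu^2)$. For example, take $K$ fixed, $d=1$, $p\asymp n^{1/6}$ and $\mu^2=(\log n)/n$. Two rounds are then fully efficient, while every one-round protocol loses a factor of order at least $n^{1/6}/\log n$.

The gap is due entirely to the unknown structure. If $A^*$ and $G$ were known, the second message could be sent with the first.

**Asymptotic covariance estimation**

Let $\hat\Omega(L)$ be (3.2) with $\hat B,\hat P_k,\hat U_k$ substituted. The proof of Theorem 2 shows that $e^T\hat\Omega(L)e/e^T\Omega(L)e\to1$ in probability. Wald intervals are therefore asymptotically valid and need no further release.

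## 4. Pilot algorithm

We describe one source and drop the index $k$ from its estimates. For a batch $\mathcal B$, let $S_{\mathcal B}(b)=|\mathcal B|^{-1}\sum_{i\in\mathcal B}X_i\psi_i(b)$. All batches are disjoint.

**Step 1 (initial value; $m$ records).** This step has a working sparsity $\bar s$, which equals $p$ except in the screening step below. Put
$$\nu=\frac1{\log n},\quad \bar v=\frac1m+\frac{\bar s}{(m\mu)^2},\quad r_*=(\bar s\bar v)^{1/2}\log(np)\log^4n,\quad r_i=n(1-\nu^2)^i .$$
Let $i_*$ be the first $i\ge1$ with $r_i\le r_*$, and let $m'=\lfloor m/i_*\rfloor$. Start from $b^0=0$. For $0\le i<i_*$, take a new batch of size $m'$ and compute
$$z=b^i-\eta_iS_{\mathcal B}(b^i),\qquad \eta_i=\nu\max(r_i,1),\qquad \sigma_i=\frac{2C_X\eta_i\sqrt{2\bar s}}{m'\mu}.$$
If $\bar s=p$, keep all coordinates. Otherwise draw $\bar s$ coordinates successively without replacement, with probabilities proportional to $\exp\{|z_j|/(2\sigma_i)\}$, taking the largest $|z_j|$ if $\mu=\infty$. Set $b_j^{i+1}=z_j+N(0,\sigma_i^2)$ on the kept coordinates and $b_j^{i+1}=0$ elsewhere. The output is $b^\circ=b^{i_*}$.

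This step combines geometric step sizes (Goffin, 1977), private peeling (Dwork, Su and Zhang, 2021) and noisy hard thresholding (Cai, Wang and Zhang, 2021).

**Step 2 (matrices; $2m$ records).** Let $h=(p^2v)^{1/4}$. On separate batches of size $m$, compute
$$\frac1m\sum_iX_iX_i^T,\qquad \frac1{2mh}\sum_iI(|Y_i-X_i^Tb^\circ|\le h)X_iX_i^T .$$
Add independent centred normal entries, with standard deviations $2C_X^2p/(m\mu)$ and $C_X^2p/(mh\mu)$ respectively, and symmetrize. The results are $\hat U$ and $H$. A matrix that is not positive definite is replaced by $I_p$.

**Step 3 (bias reduction; $m$ records).** Start from $b=b^\circ$ and let $l_*=\lceil\log_2n\rceil$. For $l=l_*,\dots,1$, take a new batch of size $m_l=\lfloor m/(2l^2)\rfloor$ and update
$$b\leftarrow b-H^{-1}\big[S_{\mathcal B}(b)+N\{0,\,4C_X^2p\,(m_l\mu)^{-2}I_p\}\big].$$
The last iterate is the pilot $b_k$.

When $p$ is large, each source first runs Step 1 on $m$ further records with $\bar s<p$. It retains the covariates $\{1\}\cup\{j:|b^\circ_j|>r_*\}$ and applies Section 2 to them. The server outputs zero if the retained sets differ.

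**Theorem 4 (High Dimensions).** *Let $\mathcal S=A^*\cup G$ and $s=|\mathcal S|$. Suppose that $s\log^3n\le\bar s<p$ and that the screening threshold satisfies $r_*\to0$. Assume (C1), and assume (C2) for $3\bar s$-sparse unit vectors. Assume (C3)–(C5) for the model with covariates $X_{\mathcal S}$, with $s$ in place of $p$.*

*If $\min_k|\beta_j^{(k)}|>2r_*$ for every $j\in\mathcal S\setminus\{1\}$, then Theorems 1 and 2 hold for the screened procedures, with $\Omega$ computed from $X_{\mathcal S}$. If one extra round is used to announce the union of the retained sets, $\min_k$ may be replaced by $\max_k$.*

The ambient dimension enters these conditions only through $\log(np)$, so $p$ may be exponential in a small power of $n$.

## 5. Discussion and concluding remarks

The oracle property of integrative QR survives a formal privacy constraint, over a wider range of $K$ and $p$ than in YCWS. Its cost depends on whether the sources learn the homogeneity structure before they release their scores. One announcement by the server achieves all that interaction can achieve.

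Our results concern new estimators, and we use assumptions that YCWS do not list. These are correct specification, a lower bound on $V_k$, the signal condition (C5), the bound on $\|\beta^{(k)}\|$, and the fourth-moment bound. The last is a population version of a design condition of He and Shao (2000). Theorem 3 is a worst-case statement, so better procedures may exist for particular designs. It does not cover secure aggregation or secret randomness shared between sources. We do not claim that (3.1) is necessary, and we have not studied finite-sample performance.

## Supplementary Material

Throughout, $n$ is sufficiently large. Conditions (C1) and (C2) place the eigenvalues of $U_k$ and $V_k$ in $[c,C]$. Since $nv\ge1$, Condition (C4) gives $Kp^2=o(n)$, $m\gg\sqrt n$ and $h\log^5n\to0$. With $\delta=h\log n$, it also gives
$$pv=o(N^{-1/2}),\qquad \delta^2nv\to0. \tag{S.1}$$

### S1. The pilot estimators

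Fix a source. For a weight $0\le w(X)\le1$, let $S^w(b)=E\{wX\psi(b)\}$ and $V^w=E\{wf(0\mid X)XX^T\}$. We omit the superscript when $w=1$.

**Lemma 1.** *Under (C1) and (C2), $S^w(\beta+\Delta)=V^w\Delta+\varrho^w(\Delta)$ with $\|\varrho^w(\Delta)\|\le C\|\Delta\|^2$. Moreover,*
$$\|S^w(\beta+\Delta)\|\le C\min(\|\Delta\|,1),\qquad \Delta^TS(\beta+\Delta)\ge c\|\Delta\|\min(\|\Delta\|,1).$$

*Proof.* The conditional mean of $\psi(\beta+\Delta)$ is $\int_0^{X^T\Delta}f(u\mid X)du$. It is at most $C\min(|X^T\Delta|,1)$ in absolute value, and it differs from $f(0\mid X)X^T\Delta$ by at most $C(X^T\Delta)^2$. The Cauchy–Schwarz inequality and (C2) give the first two claims. The expansion gives the third when $\|\Delta\|$ is below a small constant. It extends to all $\Delta$ because $x\mapsto e^TS(\beta+xe)$ is nondecreasing. ∎

Under the sparse version of (C2), the same bounds hold for $S^w(\beta+\Delta)_I$ whenever $\operatorname{supp}\Delta\subset I$ and $|I|\le3\bar s$.

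**Lemma 2.** *Assume either (C1), (C2), (C4) and $\bar s=p$, or the conditions of Theorem 4. Then $\Pr(\|b^\circ-\beta\|\le r_*)\ge1-n^{-2}$.*

*Proof.* In both cases $r_*\to0$ and $i_*\le C\log^3n$. Put $\zeta=C\bar v^{1/2}\log(np)\log^3n$. With probability at least $1-n^{-2}$, the following hold at every iteration:

- $\|S_{\mathcal B}(b^i)-S(b^i)\|_\infty\le\zeta$;
- each added normal variable is at most $\eta_i\zeta$ in absolute value;
- $|z_j|\le|z_l|+\eta_i\zeta$ whenever $j$ is dropped and $l$ is kept.

The first follows from Hoeffding's inequality, since the batch is new, and the second from the normal tail bound. For the third, a draw falls more than $2\sigma_ix$ below the largest remaining $|z_j|$ with probability at most $pe^{-x}$. A union bound covers all coordinates and iterations.

On this event we show by induction that $\|b^i-\beta\|\le r_i$. The case $i=0$ is (C1). For $i<i_*$ we have $r_*\le\min(r_i,1)$, and hence $\sqrt{\bar s}\,\eta_i\zeta\le C\nu^2r_i$.

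Let $\Delta=b^i-\beta$, and let $I$ be the union of the kept set and the supports of $b^i$ and $\beta$. Lemma 1 gives $\eta_i\|S(b^i)_I\|\le C\nu r_i$. If $\|\Delta\|>r_i/2$, it also gives $\eta_i\Delta^TS(b^i)\ge c\nu r_i^2$. Expanding the square in this case, and using the triangle inequality otherwise, we obtain $\|\Delta-\eta_iS(b^i)_I\|\le(1-c\nu)r_i$. Therefore
$$\|(z-\beta)_I\|\le(1-c\nu+C\nu^2)r_i .$$

Let $F$ be the set of dropped coordinates in the support of $\beta$. It is empty if $\bar s=p$. Otherwise at least $\bar s-s$ kept coordinates have $\beta_l=0$, so
$$\|z_F\|\le\{s/(\bar s-s)\}^{1/2}\|(z-\beta)_I\|+\sqrt s\,\eta_i\zeta\le C\nu^{3/2}r_i .$$
Consequently
$$\|b^{i+1}-\beta\|\le\|(z-\beta)_I\|+\|z_F\|+\sqrt{\bar s}\,\eta_i\zeta\le(1-c\nu+C\nu^{3/2})r_i\le r_{i+1}.\qquad∎$$

For the rest of this section, assume (C1), (C2), (C4) and $\bar s=p$.

**Lemma 3.** *With probability at least $1-2n^{-2}$, both $\|b^\circ-\beta\|\le r_*$ and $\|H-V\|+\|\hat U-U\|\le\delta$.*

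*Proof.* Condition on $b^\circ$ in the event of Lemma 2. The Lipschitz condition and (C2) bound the bias of the kernel matrix by $C(h+r_*)$, and $r_*\le2h^2\log^5n=o(h)$.

That matrix is an average of $m$ terms, each with norm and second-moment norm at most $Cp/h$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), with probability at least $1-n^{-3}$ its deviation from its mean is at most
$$C\{p\log n/(mh)\}^{1/2}+Cp\log n/(mh).$$
This is $o(h)$ because $p/m\le h^4$.

With the same probability, the Gaussian matrix has norm at most $C(p+\log n)^{1/2}p/(mh\mu)\le Ch\sqrt{\log n}$. The same bounds apply to $\hat U$, without the bias. All these terms are $o(\delta)$. ∎

Let $\mathcal F$ be generated by Steps 1 and 2 at all sources. Let $\mathcal E\in\mathcal F$ be the event that the conclusion of Lemma 3 holds at every source, so that $\Pr(\mathcal E)\to1$. In Lemma 4 and Section S2, probability statements about the estimators are conditional on $\mathcal F$ and uniform on $\mathcal E$.

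**Lemma 4.** *We have $b_k-\beta^{(k)}=M_k+R_k$, where the $M_k$ are independent and centred. For unit vectors $e$ and $|x|\le\log n$,*
$$E(e^TM_k)^2\le Cv,\qquad E\|M_k\|^4\le Cp^2v^2,\qquad E\exp(xe^TM_k/\sqrt v)\le\exp(Cx^2).$$
*There are variables $\bar R_k$ with $E\bar R_k^2\le Cp^2v^2$ such that $\Pr(\|R_k\|\le\bar R_k\text{ for all }k)\to1$.*

*Proof.* Let $A=I_p-H^{-1}V$, so $\|A\|\le1/4$. Let $\Delta^l$ be the error when $l$ updates remain. Let $\xi_l$ be the noisy score in update $l$ minus $S(\beta+\Delta^l)$. Then
$$\Delta^{l-1}=A\Delta^l-H^{-1}\xi_l-H^{-1}\varrho(\Delta^l).$$
Define $M^i=-\sum_{l>i}A^{l-i-1}H^{-1}\xi_l$ and $R^i=\Delta^i-M^i$, and take $M_k=M^0$ and $R_k=R^0$.

In order of execution, the $\xi_l$ are martingale differences. Their conditional covariances have norm at most $Cl^4v$. By Hoeffding's lemma, their coordinates are conditionally sub-Gaussian with variance proxy $Cl^4v$, so $E\|\xi_l\|^4\le Cl^8p^2v^2$. Summing with the geometric weights gives the variance bound and
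$$E\|M^i\|^4\le C(i+1)^8p^2v^2 .$$

Each record contributes to $xe^TM^0/\sqrt v$ a conditionally centred term bounded by $C(p/m)^{1/2}\log n\le1$. A centred variable $y$ with $|y|\le1$ satisfies $Ee^y\le\exp(Ey^2)$, and so does any centred normal variable. Successive conditioning gives the exponential bound.

For the remainder, Lemma 1 gives a constant $C_0\ge1$ such that
$$\|R^{l-1}\|\le\tfrac14\|R^l\|+C_0\|R^l\|^2+C_0\|M^l\|^2 .$$
Also $\|R^{l_*}\|\le r_*\le1/(4C_0)$. Suppose that $\|M^l\|^2\le1/(8C_0^2)$ for all $l$. By induction, $\|R^l\|\le1/(4C_0)$ and $\|R^{l-1}\|\le\frac12\|R^l\|+C_0\|M^l\|^2$. Hence
$$\|R^0\|\le\bar R:=n^{-1}+C_0\sum_{l=1}^{l_*}2^{1-l}\|M^l\|^2 ,$$
and $E\bar R^2\le Cp^2v^2$ by Minkowski's inequality. By Markov's inequality, the supposition fails at some source with probability at most $CKl_*^9p^2v^2=o(l_*^9/n)$. ∎

### S2. Proofs of Theorems 1, 2 and 4

**Proof of Theorem 1.** We use the following facts from Bun and Steinke (2016). Adding $N(0,a^2\mu^{-2}I)$ to a statistic with Euclidean sensitivity $a$ is $\mu$-private. Pure $\varepsilon$-differential privacy implies $\varepsilon$-privacy in our sense. The values of $\mu^2$ add under adaptive composition, and post-processing preserves privacy.

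In Step 1, each $z_j$ has sensitivity $2C_X\eta_i/m'$. Each draw is an exponential mechanism and is purely $\mu/\sqrt{2\bar s}$-differentially private (McSherry and Talwar, 2007). The $\bar s$ draws and the normal noise therefore each contribute $\mu^2/2$ to the squared privacy parameter.

The releases in Steps 2 and 3 are Gaussian mechanisms. So is (2.2), because after multiplication by $(Q\hat U_kQ^T)^{-1/2}$ its sensitivity is at most $2\bar\tau\sqrt L/n_k'$. Regard all intermediate iterates as public. Given the earlier releases, a record affects only the release for its own batch. The transcript is thus $\mu$-private.

For selection, put $y_{kj}=M_{kj}/\sqrt v$. Lemma 4 with $x=\pm(\log p/K)^{1/2}$, Markov's inequality and a union bound give
$$\max_j\Big|\sum_ky_{kj}\Big|=O_p\{(K\log p)^{1/2}\}.$$
Lemma 4 also gives $\Pr(|y_{kj}|>z)\le2e^{-cz^2}$ for $0\le z\le\log n$. So all $|y_{kj}|$ are at most $\log n$ with probability tending to one, and $E\exp\{c'y_{kj}^2I(|y_{kj}|\le\log n)\}\le2$ for some $c'>0$. Independence over $k$ then yields $\max_j\sum_ky_{kj}^2=O_p(K+\log p)$.

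By (S.1), $K^{-1}\sum_k\bar R_k=o_p(N^{-1/2})$ and $\sum_k\bar R_k^2=o_p(1/n)$. Centring does not increase the Euclidean norm, so
$$\max_j|\tilde\alpha_j-\alpha_j|=o_p(\lambda_1),\qquad\max_j\|\tilde\gamma_j-\gamma_j\|=o_p(\lambda_2).$$
The signal conditions in (C5) complete the proof. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to study the procedure that uses the true sets $A^*$ and $G$. Then $\hat P_k$, $\hat B$ and the weight functions are $\mathcal F$-measurable, and $\|\hat P_k-P_k\|+\|\hat B-B\|\le C\delta$. The matrix $P_k$ has bounded norm and contains an identity block. Hence $B$, $P_kU_kP_k^T$ and $\Omega(0)$ have eigenvalues in $[c,C]$. These bounds also prove the ratio consistency of $\hat\Omega(L)$.

*Clipping.* Let $\hat W=(Q\hat U_kQ^T)^{-1/2}Q$, and let $W$ be its population version. Then $\|\hat W-W\|\le C\delta$. On $\{\|WX\|^2\le L\}$ we have $1-w\le\|(\hat W-W)X\|/\sqrt L$. The number of rows of $W$ is at most $L$, so (C3) gives
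$$E(1-w)^2\le C\delta^2+1/n\le C\delta^2 .$$
By Cauchy–Schwarz and (C2),
$$\|E\{(1-w)XX^T\}\|\le C\delta,\qquad\|H_k-V_k^w\|\le C\delta. \tag{S.2}$$

*Expansion.* The columns of $\hat P_kH_k$ indexed by $G$ vanish, and those indexed by $A^*$ form $\hat P_kH_k\hat P_k^T$. Therefore $\sum_k\pi_k\hat P_kH_k\beta^{(k)}=\hat B\alpha_{A^*}$.

Let $\mathcal G\supset\mathcal F$ be generated by all pilot computations. Put $\Delta_k=b_k-\beta^{(k)}$ and $a=\hat B^{-1}e$. For both estimators, $E(\tilde g_k\mid\mathcal G)=\hat P_kS^w_k(b_k)$. Thus
$$
\begin{aligned}
e^T(\hat\alpha-\alpha_{A^*})={}&\sum_k\pi_ka^T\hat P_k(H_k-V_k^w)M_k\\
&+\sum_k\pi_ka^T\hat P_k\{(H_k-V^w_k)R_k-\varrho_k^w(\Delta_k)\}\\
&-\sum_k\pi_ka^T\{\tilde g_k-E(\tilde g_k\mid\mathcal G)\}.
\end{aligned}
$$
The first sum is centred, with variance at most $C\delta^2v/K$. With probability tending to one, the second is bounded by $C\sum_k\pi_k(\bar R_k+\bar R_k^2+\|M_k\|^2)=O_p(pv)$. Both are $o_p(N^{-1/2})$ by (S.1).

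*Main term.* Lemma 4 and $Kp^2v^2\to0$ give $\max_k\|\Delta_k\|=o_p(1)$. Moreover,
$$E\{\psi(b)^2\mid X\}=\tau(1-\tau)+(1-2\tau)E\{\psi(b)\mid X\}.$$
Together with (S.2) and Lemma 1, this yields
$$\|\operatorname{Cov}\{wX\psi(b_k)\mid\mathcal G\}-\tau(1-\tau)U_k\|\le C(\delta+\|\Delta_k\|).$$

Given $\mathcal G$, the third sum multiplied by $\sqrt N$ has two independent parts. The sampling part is a sum of independent centred terms bounded by $C(p/N)^{1/2}\to0$, with variance $\{1+o_p(1)\}e^T\Omega(0)e$. Lindeberg's theorem applies to it.

The noise part is exactly normal. For both estimators, the noise in $\tilde g_k$ has covariance $4\bar\tau^2L(n_k'\mu)^{-2}\hat P_k\hat U_k\hat P_k^T$. Since $4\bar\tau^2=c_\tau\tau(1-\tau)$ and $n_k'/n_k\to1$ uniformly, this part has variance $\{1+o(1)\}e^T\{\Omega(L)-\Omega(0)\}e$. Adding the two parts proves the theorem. ∎

**Proof of Theorem 4.** Screening uses separate records, so the privacy argument is unchanged. By Lemma 2, with probability at least $1-K/n^2\to1$, every source has $\|b^\circ-\beta^{(k)}\|\le r_*$. Each retained set then lies in $\mathcal S$ and contains every $j$ with $|\beta_j^{(k)}|>2r_*$. Under the respective signal conditions, each retained set, or their union, equals $\mathcal S$.

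The remaining records are independent of the screening. The density of $\epsilon$ given $X_{\mathcal S}$ is a mixture of the densities in (C1), so the reduced model is correctly specified and satisfies (C1) and (C2). Theorems 1 and 2 apply to it, now with $n_k'=n_k-5m$. ∎

### S3. Proof of Theorem 3

We correlate the transcript with the score, as in Cai, Wang and Zhang (2023) and Cai, Chakraborty and Vuursteen (2024). The $\chi^2$ comparison of neighbouring data sets is also used by Nikolov and Tang (2023). Exact constants come from separating the variance due to the data from the variance due to the protocol, and from treating the two error signs separately.

Assume $\tau\le1/2$. For $\tau>1/2$, interchange the roles of negative and nonnegative errors below.

**The family.** Let $\theta\in\mathbb R^{p-1}$ and $\omega\in[-1,1]$. Take $X=(1,Z^T)^T$, where $Z=0$ with probability $1-1/\ell$. Otherwise $Z\in\{\pm\sqrt\ell\}^{p-1}$, with probabilities proportional to $\exp(\omega\theta^TZ)$. In source $k$, let
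$$Y=Z^T(c^{(k)}+\theta)+\epsilon ,$$
where $\epsilon$ is independent of $Z$ and has density $\tau(1-\tau)\exp[-u\{\tau-I(u<0)\}]$.

For $c\in\{1,2\}^{p-1}$ and a set $A^*$ of $d$ slopes, put $c_j^{(k)}=3-c_j$ if $j\notin A^*$ and $k$ is even, and $c_j^{(k)}=c_j$ otherwise. The family $\mathcal P_n$ consists of all choices of $(A^*,c,\omega,\theta)$ with
$$\|\theta\|_\infty\le\{(1+\kappa)/(Np^2)\}^{1/4}=o(1/p).$$

Here $V_k=\tau(1-\tau)U_k$ and $\|U_k-I_p\|\le C\|\theta\|$. Hence $\|P_kX-Z_{A^*}\|\le C\sqrt p\,\|\theta\|=o(1)$. Given $Z\ne0$, the coordinates of $Z$ are independent and bounded, and their mean vector tends to zero. Thus (C1)–(C3) hold with $L_1\sim\ell p$ and $L_2\sim\ell d$. Uniformly over the family,
$$\Omega_{jj}(L)\sim\frac{1+c_\tau L/(n\mu^2)}{\tau(1-\tau)}. \tag{S.3}$$

**Proof of (c).** We have $\alpha_j\ge1-o(1)$ on $A^*$, and $\|\gamma_j\|^2\ge2K/9$ for the other slopes. Under (C4), $v\log p\to0$, so (C5) holds. Theorem 2 applies along every sequence of models and coordinates. Hence $\mathcal R_n(t,L)\to E\min(\chi_1^2,t)$, which tends to $1$ as $t\to\infty$. ∎

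**An information inequality.** For a set $J$ of slopes, define
$$w_-=\frac1\tau+\frac{4\ell|J|}{\tau^2n\mu^2},\qquad w_+=\frac1{1-\tau},\qquad u_\pm=\pm\frac{w_\pm}{w_-+w_+},$$
and
$$\sigma^2=\frac{w_-+w_+}N=\frac{1+c_\tau\ell|J|/(n\mu^2)}{N\tau(1-\tau)} .$$
Choose $\omega=u_+-\tau$, so that $u_-=\omega+\tau-1$. For fixed $u>0$ and large $n$, the cube $\|\theta\|_\infty\le u\sigma$ lies in the range allowed in $\mathcal P_n$.

**Lemma 5.** *Let $\Pi$ be the transcript of a $\mu$-private protocol among $K'$ of the sources. Let $S_J$ be the score for $\theta_J$ from their $N'=K'n$ records, and let $T=E_\theta(S_J\mid\Pi)$. Uniformly over protocols, centres $c^{(k)}$ and $\|\theta\|_\infty\le u\sigma$,*
$$E_\theta\|T\|^2\le\{1+o(1)\}\frac{N'|J|}{w_-+w_+}.$$

*Proof.* Write $I_-=I(\epsilon<0)$, $I_+=1-I_-$ and $\tilde Z=Z\{1-\tanh(\omega\theta^TZ)\}$. Conditionally on $\epsilon$ and on $Z\in\{z,-z\}$, any function $\phi$ satisfies
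$$E\{\tilde Z\phi(Z)\}=\tfrac12\{1-\tanh^2(\omega\theta^Tz)\}\,z\,\{\phi(z)-\phi(-z)\}. \tag{S.4}$$
In particular $\tilde Z$ is centred. The same two-point calculation gives $E\|\tilde Z_J\|^2\le E\|Z_J\|^2=|J|$.

The score of one record is
$$(u_-I_-+u_+I_+)Z-\omega\sqrt\ell\,I(Z\ne0)\tanh(\omega\sqrt\ell\,\theta),$$
with $\tanh$ applied coordinatewise. It differs from $(u_-I_-+u_+I_+)\tilde Z$ by a centred vector whose coordinates are bounded by $C\|\theta\|_1$. Let $A_\pm$ be the sum of $I_\pm\tilde Z_J$ over all records. Then $S_J=u_-A_-+u_+A_++\mathcal N$, where
$$E\|\mathcal N\|^2\le CN'|J|\,\|\theta\|_1^2=o\{N'|J|/(w_-+w_+)\}. \tag{S.5}$$
The last step uses $\|\theta\|_1^2(w_-+w_+)\le Cu^2p^2(1+\kappa)^2/N\to0$.

Let $\bar T(D)=E(T\mid D)$ and $a_\pm=E\langle T,A_\pm\rangle=E\langle\bar T,A_\pm\rangle$.

*Variance due to the data.* The vectors $A_-$ and $A_+$ are orthogonal in $L^2$. Their squared norms are at most $N'|J|\tau$ and $N'|J|(1-\tau)$. Bessel's inequality gives
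$$E\|\bar T\|^2\ge\frac1{N'|J|}\Big(\frac{a_-^2}\tau+\frac{a_+^2}{1-\tau}\Big). \tag{S.6}$$

*Variance due to the protocol.* This step is needed only for $\mu<\infty$. Obtain $D^{ki}$ from $D$ by changing the sign of $Z$ in record $i$ of source $k$, keeping its error and recomputing $Y$. By (S.4),
$$2|a_-|\le E\sum_{k,i}I_{-,ki}\,\big|\langle Z_{ki,J},\bar T(D^{ki})-\bar T(D)\rangle\big|. \tag{S.7}$$

Fix $D$ and let $\Lambda_{ki}=d\mathbb P_{D^{ki}}/d\mathbb P_D$. Privacy at order $q=2$ gives $E_D(\Lambda_{ki}-1)^2\le\chi:=e^{\mu^2}-1$.

The transcript density is a product of factors, each of which depends on the data of at most one source. Privacy also makes the laws $\mathbb P_D$ mutually absolutely continuous. For $k\ne k'$, the product $\Lambda_{ki}\Lambda_{k'i'}$ is therefore the likelihood ratio for changing both records, and it has mean one. It follows that the spaces $\operatorname{span}\{\Lambda_{ki}-1:i\le n\}$ are orthogonal in $L^2(\mathbb P_D)$ to one another and to the constants.

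Project $T$ coordinatewise on the $k$th space, and let $\Sigma_k$ be the covariance of the projection. Then
$$\sum_k\operatorname{tr}\Sigma_k\le E_D\|T-\bar T\|^2,\qquad |\langle z,\bar T(D^{ki})-\bar T(D)\rangle|\le(\chi z^T\Sigma_kz)^{1/2}.$$
Let $N_k^-$ count the records of source $k$ with $\epsilon<0$ and $Z\ne0$, and put $\Xi_k=\sum_iI_{-,ki}Z_{ki,J}Z_{ki,J}^T$. By Cauchy–Schwarz, the sum over $i$ in (S.7) is at most $(\chi N_k^-\|\Xi_k\|\operatorname{tr}\Sigma_k)^{1/2}$.

The variable $N_k^-$ is binomial with mean $n\tau/\ell$. Also $\|E\Xi_k\|=\{1+o(1)\}n\tau$ and $E\|\Xi_k-E\Xi_k\|_F^2\le n\ell p^2=o(n^2)$. Hence $E(N_k^-\|\Xi_k\|)\le\{1+o(1)\}n^2\tau^2/\ell$. Another application of Cauchy–Schwarz, over $k$ and $D$, gives
$$4a_-^2\le\{1+o(1)\}\frac{\chi N'n\tau^2}{\ell}\,E\|T-\bar T\|^2. \tag{S.8}$$

*Combination.* We have $1/\chi\ge1/\mu^2-1/2$ and $|J|/n\to0$. Since $E\|T\|^2=E\|\bar T\|^2+E\|T-\bar T\|^2$, (S.6) and (S.8) give
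$$w_-a_-^2+w_+a_+^2\le\{1+o(1)\}N'|J|\,E\|T\|^2 .$$
On the other hand,
$$E\|T\|^2=E\langle T,S_J\rangle=u_-a_-+u_+a_++E\langle T,\mathcal N\rangle .$$
Apply Cauchy–Schwarz, using $u_-^2/w_-+u_+^2/w_+=1/(w_-+w_+)$ and (S.5). The right side is at most $\{1+o(1)\}\{N'|J|\,E\|T\|^2/(w_-+w_+)\}^{1/2}$, which proves the lemma. ∎

**Proof of (a) and (b).** Fix $u>0$. Let the $\theta_j/(u\sigma)$ be independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, whose Fisher information is $10$. Let $\mathcal I_j$ be the prior mean of $E_\theta[\{E_\theta(S_j\mid\Pi)\}^2]$, where $S_j$ is the score for $\theta_j$ from all $N$ records.

Fix $c$ and $A^*$. For $j\in A^*$, let $\check\theta_j$ be $\check\alpha_j-c_j$ clipped to $[-u\sigma,u\sigma]$. Integration by parts shows that the product of $\check\theta_j-\theta_j$ with the sum of the data score and the prior score has mean one. The data score can be replaced there by its conditional mean given $(\Pi,\theta)$. Cauchy–Schwarz then gives the van Trees inequality (Gill and Levit, 1995):
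$$E\min\{(\check\alpha_j-\alpha_j)^2,4u^2\sigma^2\}\ge E(\check\theta_j-\theta_j)^2\ge\frac1{\mathcal I_j+10/(u\sigma)^2}. \tag{S.9}$$

For (a), take $J=A^*$ and $K'=K$ in Lemma 5. The average of $\mathcal I_j$ over $A^*$ is at most $\{1+o(1)\}/\sigma^2$.

For (b), let $J$ contain all $p-1$ slopes, and draw $c$ uniformly from $\{1,2\}^{p-1}$. Given the seed, the messages are independent. Thus $\mathcal I_j=\sum_k\mathcal I_j^{(k)}$, where $\mathcal I_j^{(k)}$ refers to the seed and the message of source $k$, and depends on $(c,A^*)$ only through $c^{(k)}$.

Each $c^{(k)}$ is uniform whatever $A^*$ is. Therefore $E_c\mathcal I_j$ does not depend on $A^*$. Applying Lemma 5 to each source with $K'=1$ and summing gives
$$\frac1{p-1}\sum_jE_c\mathcal I_j\le\frac{1+o(1)}{\sigma^2}.$$
Choose $A^*$ to consist of the $d$ slopes with the smallest $E_c\mathcal I_j$. Their average obeys the same bound. Inequality (S.9) allows the estimator to depend on $A^*$, so telling the server this set does not affect the argument.

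In both cases, average (S.9) and apply Jensen's inequality. The Bayes risk for the loss
$$d^{-1}\sum_{j\in A^*}\min\{(\check\alpha_j-\alpha_j)^2/\sigma^2,\ 4u^2\}$$
is at least $1/\{1+10/u^2+o(1)\}$. By (S.3), $N\sigma^2\sim\Omega_{jj}(L_2)$ in (a) and $N\sigma^2\sim\Omega_{jj}(L_1)$ in (b). Let $n\to\infty$ and then $u\to\infty$. ∎

## References

Auddy, A., X. Peng, and S. Paul (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Avella-Medina, M., C. Bradshaw, and P.-L. Loh (2023). Differentially private inference via noisy optimization. *Annals of Statistics 51*.

Bun, M. and T. Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *Theory of Cryptography Conference*.

Cai, T., M. Liu, and Y. Xia (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association 117*.

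Cai, T. T., A. Chakraborty, and L. Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Cai, T. T., Y. Wang, and L. Zhang (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics 49*.

Cai, T. T., Y. Wang, and L. Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint.

Cheng, X., W. Lu, and M. Liu (2015). Identification of homogeneous and heterogeneous variables in pooled cohort studies. *Biometrics 71*.

Dong, J., W. J. Su, and L. Zhang (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.

Dwork, C., W. J. Su, and L. Zhang (2021). Differentially private false discovery rate control. *Journal of Privacy and Confidentiality 11*.

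Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*.

Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. *Mathematical Programming 13*.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis 73*.

Li, M., Y. Tian, Y. Feng, and Y. Yu (2024). Federated transfer learning with differential privacy. arXiv preprint.

Liu, Y. and Q. Hu (2026). Locally private online quantile regression: Estimation and inference. arXiv:2607.05312.

McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *IEEE Symposium on Foundations of Computer Science*.

Nikolov, A. and H. Tang (2023). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

Shen, Z., C. Wang, S. Wang, and Y. Yan (2025). High-dimensional differentially private quantile regression: Distributed estimation and statistical inference. arXiv:2508.05212.

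Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *ACM Symposium on Theory of Computing*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*.

Volgushev, S., S.-K. Chao, and G. Cheng (2019). Distributed inference for quantile regression processes. *Annals of Statistics 47*.

Yuan, S., X. Chen, Y. Wu, and J. Sun. Integrative quantile regression analysis of heterogeneous multisource data with privacy preserving. *Statistica Sinica*, doi:10.5705/ss.202022.0292.
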